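# Exact Collision Counting in Sublinear Time for Logarithmically Many Query-Aware Hash Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-aware Locality-Sensitive Hashing (LSH) places a bucket around the query under each of $m=O(\log n)$ hash functions and selects the objects that fall into many of these buckets. Few of the $n$ objects are selected, but the known worst-case bound for counting the collisions is $O(n\log n)$.

We show that collisions can be counted exactly in sublinear time on every static dataset. Suppose that $m\le C\log n$ for a constant $C$, and that buckets are intervals or semi-algebraic sets of constant complexity. On a real RAM, an index of $O(n)$ words besides the hash values yields the histogram of all collision numbers, and an object with the largest one, in expected time $O(n^{1-\delta})$ for a constant $\delta>0$. With $O(n^{1+\eta})$ words for any fixed $\eta>0$, and error probability $1/n$, we obtain $\delta=\Omega(1/(C\log^2C))$. A special case is exact Hamming nearest neighbor search in dimension $C\log n$, for which, to our knowledge, such a bound was known only for batches of queries. If only a gap $\gamma$ between collision probabilities has to be resolved, one copy of the data and a sublinear index give query exponent $1-\Omega(\gamma^2)$. This order is optimal among list-of-points structures of near-linear size.

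## 1. INTRODUCTION

Nearest Neighbor (NN) search asks for the data object closest to a query. In high dimension one usually accepts a $c$-Approximate Nearest Neighbor ($c$-ANN), whose distance is at most $c$ times the smallest. Locality-Sensitive Hashing [15] solves this problem in sublinear time. Its buckets are fixed in advance, so the objects that share several buckets with the query can be fetched by one table lookup.

Huang, Feng, Zhang, Fang and Ng [14] let the query choose the buckets. Their scheme, QALSH, stores $m=O(\log n)$ random projections of each object. A query selects an interval on each projection line, and an object is a candidate if it lies in at least $l$ of the intervals. The index is small, serves every search radius, and can be built for any $c>1$. With constant probability, examining a constant number of candidates is enough.

The price is that a table lookup no longer finds the candidates. QALSH scans the $m$ buckets and maintains counters, and its time bound in dimension $d$ is $O(d\log n+n\log n)$. The difficulty is not specific to that implementation. Finding the objects in at least $l$ of $m$ intervals includes orthogonal range searching and exact Hamming near neighbor search in dimension $m$.

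We show that the scan is unnecessary. Our results hold for *splittable* bucket classes, defined in Section 3, whose complexity is measured by a number $\kappa$. Intervals have $\kappa=3$, and semi-algebraic sets of constant complexity have constant $\kappa$.

- **Exact counting (Theorem 1).** Let $m\le C\log n$, with $C$ and the bucket class fixed. For arbitrary hash values, we compute how many objects have each collision number, and find an object with the largest one, in expected time $O(n^{1-\delta})$. One index has $O(n^{1+\eta})$ words for any fixed $\eta>0$, errs with probability at most $1/n$, and has $\delta=\Omega(1/(C\log^2C))$. Another has $O(n)$ words besides the hash values, never errs, and has $\delta=\Omega(1/(C^2\log^3C))$.
- **Counting with a gap (Theorem 2).** If near and far objects have collision probabilities differing by $\gamma$, one ordering of the data and an index of $O(\sqrt n)$ words give query exponent $1-\Omega(\gamma^2/\kappa)$.
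- **Limits (Propositions 2 and 3).** Under the Orthogonal Vectors conjecture, $\delta$ cannot be independent of $C$ if preprocessing takes a fixed polynomial time. The order $\gamma^2/\kappa$ is optimal for list-of-points structures of near-linear size.

Theorem 1 makes each round of QALSH sublinear without increasing the order of its index size. It also gives single Hamming queries the exponent that Alman and Williams [3] obtained for batches of $n$ queries. Theorem 2 applies to distances, such as that from a point to a line, for which no query-oblivious family has a constant gap.

The idea behind exact counting is that a small sample of the hash functions confines the collision numbers of almost all objects to narrow windows. On such a window, any function of the collision number is a polynomial of low degree. We sum this polynomial over the whole database by range counting. We then *list* the few objects outside their windows and correct their contributions individually.

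The results are asymptotic and concern static data in internal memory. We report no experiments. For Euclidean $c$-ANN search with point queries, the exponents of [8] remain better than ours.

Section 2 gives the setting and Section 3 develops splittable buckets. Section 4 describes the schemes and Section 5 analyzes them. Applications, related work and conclusions follow in Sections 6 to 8.

## 2. PRELIMINARIES

### 2.1 Problem Setting

A database $D$ has $n$ objects, numbered $1,\dots,n$. Each object $o$ has *keys* $h_1(o),\dots,h_m(o)$. We call $1,\dots,m$ the *positions*. A query specifies *buckets* $B_1,\dots,B_m$, which are subsets of the key space taken from a fixed class. Put

$$z_i(o)=\mathbf 1[h_i(o)\in B_i],\qquad \#Col(o)=\sum_{i=1}^m z_i(o).$$

The *collision histogram* consists of the numbers $H_l=|\{o:\#Col(o)=l\}|$ for $0\le l\le m$. Nothing is assumed about how the keys were produced.

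We use a real RAM with $O(\log n)$-bit integer words. Logarithms are to base 2, and $\tilde O$ hides polylogarithmic factors. The quantities hidden in $O$ and $\tilde O$ may depend on fixed parameters such as $C$ and the bucket class. In the formal statements, the constants in bounds on exponents are absolute. We assume that $n$ is sufficiently large.

### 2.2 Query-Aware LSH Family

*Definition 1.* A *query-aware family* is a distribution over pairs $(h,B)$, where $h$ maps objects to keys and $B$ maps queries to buckets. Its collision probability is $p(o,q)=\Pr[h(o)\in B(q)]$.

In QALSH, $h(o)=\vec a\cdot\vec o$ for a Gaussian vector $\vec a$. A query consists of a point and a radius $R$, and its bucket is an interval of width $wR$ centered at the projection of the point.

### 2.3 Known Results

We use Hoeffding's inequality [13], including its forms for sampling without replacement and for martingales, and the following two theorems.

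**Partition theorem** (Matoušek [18]). Fix $E$. For a set of $N$ points in $\mathbb R^E$ and a constant $r\le N/2$, one can compute in $O(N)$ time a partition into $O(r)$ parts of size at most $\lceil 2N/r\rceil$, each enclosed in a relatively open simplex, such that every hyperplane crosses $O(r^{1-1/E})$ of the simplices. The constant in the last bound depends only on $E$. A hyperplane crosses a simplex if it meets it without containing it.

**Function inversion** (Fiat and Naor [11]). Let $f:[N]\to[N]$ and $1\le t\le N^{1/10}$. A randomized polynomial-time preprocessing produces $\tilde O(N/t)$ words. With probability at least $1/2$, they allow a preimage of every point in the image of $f$ to be found using $\tilde O(t^3)$ time and evaluations of $f$.

## 3. SPLITTABLE BUCKETS

In this section we isolate the property of intervals that our schemes need. We then use it to answer queries that involve few positions.

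### 3.1 Splitting a Set of Objects

*Definition 2.* Let $\kappa\ge1$ be an integer. A bucket class is *$2^\kappa$-splittable* if every finite set $S$ of objects with keys can be divided, in deterministic polynomial time, into at most $2^\kappa$ *cells* with the following properties.

- The split has a description of $O(1)$ words. From it, the cell of an object can be found in $O(1)$ time, given the object's number and key.
- Given a bucket, each cell can be labeled *in*, *out* or *cut* in $O(1)$ time. All keys of an *in* cell lie in the bucket, and no key of an *out* cell does.
- For every bucket, the *cut* cells contain at most $|S|/2$ objects in total.

LEMMA 1. *Arbitrary subsets of a key space of size $2^\kappa$ are $2^\kappa$-splittable. Intervals are $8$-splittable. Boolean combinations of a fixed number of polynomial inequalities, of fixed degree and in fixed dimension, are $2^\kappa$-splittable for some constant $\kappa$.*

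PROOF. For a finite key space, use one cell per key. For intervals, sort the objects by key and then by number, and form eight consecutive parts of nearly equal size. At most two parts are cut. They contain at most $|S|/2$ objects if $|S|\ge8$, and singleton parts are never cut.

For the last class, map each key to the vector of its monomials, as in [26], and append the object's number to make the points distinct. Each inequality is now linear in a space of fixed dimension $E$. Apply the partition theorem, using single points as simplices if $|S|<2r$. Define the cell of an object to be the set of all simplices containing its point. There are $2^{O(r)}$ cells.

If some simplex of a cell is crossed by none of the bucket's hyperplanes, every polynomial has constant sign on that simplex. These signs determine the label *in* or *out*. Otherwise label the cell *cut*. An object in a cut cell belongs to a part whose simplex is crossed. There are $O(r^{-1/E})|S|$ such objects, which is at most $|S|/2$ for a large constant $r$. □

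### 3.2 Repeated Splitting

A *$j$-fold split* splits $S$, then splits each cell, and continues for $j$ steps with the same key. A final cell takes the first label other than *cut* on its path, if there is one. The cells that remain cut contain at most $2^{-j}|S|$ objects.

PROPOSITION 1. *Consider a forest whose roots partition $D$, in which the children of each node are the cells of a $j$-fold split. Fix a query and $g$ levels. At most $2^{-jg}n$ objects lie in cut cells at all $g$ levels.*

PROOF. When one of these levels is reached, the objects cut at all earlier chosen levels form a union of nodes. At most a $2^{-j}$ fraction of each such node is cut again. □

### 3.3 Conjunction Trees

A *conjunction* on a set $\mu$ of positions prescribes the value of $z_i$ for each $i\in\mu$. We evaluate conjunctions with multi-level partition trees that are truncated after $L$ cuts.

LEMMA 2. *Let $1\le L\le(\log n)/100$. Let $\mathcal M$ be a family of at most $2^L$ sets, each of at most $L$ positions, and let $D$ be divided into $G$ groups. There is an index of $O(G2^{35\kappa L})$ words that supports conjunctions on sets in $\mathcal M$ in either of two ways.*

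*(a) With $O(2^{3L}n)$ more words, it counts the satisfying objects of every group in total time $\tilde O(G2^{34\kappa L}+2^{-14L}n)$. It can also list them in $O(1)$ further time each.*

*(b) Suppose that the group of an object can be computed in $\tilde O(1)$ time. With $\tilde O(2^{-L}n)$ more words, it counts them in time $\tilde O(G2^{34\kappa L}+2^{-2L}n)$.*

PROOF. Build one tree for each group and each $\mu\in\mathcal M$. A node is a triple $(S,i,u)$. The root holds the group and has $i=1$ and $u=0$. If $i>|\mu|$, the node is a *count leaf* and stores $|S|$. Otherwise, if $u=L$, it is a *list leaf*. At any other node, apply a 16-fold split to $S$ using the $i$-th position of $\mu$. Each cell $S'$ has two children, the *in-child* $(S',i+1,u)$ and the *cut-child* $(S',i,u+1)$. The degree is at most $2^{17\kappa}$ and the depth at most $2L$, so a tree has $O(2^{34\kappa L})$ nodes.

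A query discards a cell whose label contradicts the prescribed value. It enters the in-child if the label confirms that value, and the cut-child if the label is *cut*. It adds up the sizes of the count leaves it reaches, and tests the objects of the list leaves individually. Every object is either discarded correctly or reaches exactly one visited leaf, so the count is exact.

The *shape* of a leaf is the sequence of child types on its path. For fixed $\mu$, the shapes form a prefix-free set of binary words of length at most $2L$. Hence there are at most $2^{2L}$ of them. The leaves of one shape, over all groups, partition $D$. Storing all leaf sets therefore takes $O(2^{3L}n)$ words.

The shape of a list leaf contains $L$ cuts. By Proposition 1, the visited leaves of that shape hold at most $2^{-16L}n$ objects. All visited list leaves together hold at most $2^{-14L}n$. This proves (a). Part (b) replaces the stored sets by function inversion and is proved in Appendix A. □

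## 4. COLLISION COUNTING SCHEMES

Both exact schemes use Lemma 2, with $\mathcal M$ the family of all sets of at most $\xi m$ positions. The small constant $\xi<1/2$ and the other parameters are set in Section 5.3. We may increase $m$ by adding dummy positions at which nothing collides.

### 4.1 Exact Counting

The first index is that of Lemma 2(a), with one group. All randomness is drawn at query time. Let $m$ be a power of two, and put $\Delta=\xi^2m/100$.

**Halving.** Start with the set $I_0$ of all positions. To obtain $I_{t+1}$, pair consecutive positions of $I_t$ and keep one from each pair by an independent fair coin. Write $m_t=|I_t|=m/2^t$, and stop at the first $r$ with $m_r\le16\Delta$. Since $2^r<13/\xi^2$, the number $r$ is bounded by a constant.

Let $X_t(o)=\sum_{i\in I_t}z_i(o)$ and $Y_t=2X_{t+1}-X_t$. Thus $Y_t$ is the sum of $z_{\rm kept}-z_{\rm dropped}$ over the pairs of round $t$, and

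$$\#Col=2^rX_r-\sum_{t<r}2^tY_t.\tag{1}$$

Put $W_t=\lceil\sqrt{\Delta m_t}\rceil$. An object is *regular* if $|Y_t|\le W_t$ for every $t<r$.

**Interpolation.** By Equation 1, $\mathbf 1[\#Col=l]$ is a function of $(X_r,Y_0,\dots,Y_{r-1})$. Let $P_l$ be its Lagrange interpolant on the grid

$$\{0,\dots,m_r\}\times\prod_{t<r}\{-W_t,\dots,W_t\}.$$

Its total degree is at most

$$m_r+2\sum_{t<r}W_t\le16\Delta+7\sqrt{\Delta m}+2r\le\xi m.$$

Its arguments are linear in $z$. On $\{0,1\}^m$ we can therefore write

$$P_l(z)=\sum_{\mu\in\mathcal M}\alpha_{l,\mu}\prod_{i\in\mu}z_i.$$

**Probes.** A *positive probe* for round $t$ draws $W_t$ pairs of that round, independently and uniformly. For each draw, a fair coin chooses between demanding $z_{\rm kept}=1$ and demanding $z_{\rm dropped}=0$. A *negative probe* makes the opposite demands. A probe is either contradictory, and then empty, or a conjunction on a set in $\mathcal M$. Put

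$$g_t=\frac{2W_t}{m_t},\qquad \pi_t=\left\lceil5\left(\frac2{1+g_t}\right)^{W_t}\ln n\right\rceil.$$

Since $m_t>16\Delta$, we have $W_t\le m_t/4+1$, and so $g_t\le1$.

**Algorithm 1** Exact collision histogram

**Input:** buckets $B_1,\dots,B_m$. **Output:** $H_0,\dots,H_m$.

```
1: draw the halving and compute the coefficients α(l, μ);
2: for each μ in M do
3:    N(μ) = number of objects colliding at every position of μ;
4: F = ∅;
5: for each round t < r do
6:    draw π(t) positive probes and π(t) negative probes;
7:    add to F every object that satisfies one of them;
8: compute z(o) for each o in F;
9: return the values given by Equation 2;
```

The values returned are

$$\sum_{\mu\in\mathcal M}\alpha_{l,\mu}N(\mu)+\sum_{o\in F}\Big(\mathbf 1[\#Col(o)=l]-P_l(z(o))\Big).\tag{2}$$

### 4.2 Exact Counting in Linear Space

The probes need the stored sets of Lemma 2(a). The second index finds the exceptional objects in a different way. Put $\varepsilon=\xi/8$ and $j=\lceil\log(6/\varepsilon)\rceil$.

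**Block trees.** During preprocessing, divide the positions uniformly at random into $s=m/K$ blocks of size $K$. For each block, build a tree on $D$ with $K$ levels. Each level applies $j$-fold splits using the next position of the block. For every $t\le s$, store the object numbers sorted by their pair of leaves in trees $1$ and $t$, with a directory of the pairs. Also build the index of Lemma 2(b), using the leaves of tree 1 as groups.

**Flags.** Given a query, let $a_t(o)$ and $u_t(o)$ be the numbers of *in* and *cut* labels on the path of $o$ in tree $t$. *Flag* $o$ if, for some $t$,

$$u_t(o)\ge\varepsilon K\quad\text{or}\quad|a_t(o)-a_1(o)|>3\varepsilon K.$$

For each $t$, this condition depends only on the pair of leaves. The directories therefore list the set $F$ of flagged objects.

**Interpolation.** The value $a_1$ is constant on each leaf $v$ of tree 1. Let $P_{v,l}$ be the polynomial of least degree that agrees with $\mathbf 1[y=l]$ at all integers $y$ with $|y-sa_1|\le\xi m/2$. Its degree is at most $\xi m$. Write $P_{v,l}(y)=\sum_i\alpha_{v,l,i}\binom yi$.

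Let $N(v,\mu)$ count the objects of $v$ that collide at every position of $\mu$, and let $v(o)$ be the leaf of $o$. The query returns

$$\sum_v\sum_{\mu\in\mathcal M}\alpha_{v,l,|\mu|}N(v,\mu)+\sum_{o\in F}\Big(\mathbf 1[\#Col(o)=l]-P_{v(o),l}(\#Col(o))\Big).\tag{3}$$

### 4.3 Counting with a Gap

The third scheme takes a query-aware family and separates collision probabilities at least $p_1$ from those at most $p_2$. Its index does not depend on $p_1$ or $p_2$.

**Index.** Start with one node holding $D$, and perform $K'=\lfloor(\log n)/(16\kappa)\rfloor$ stages. Each stage independently draws a pair $(h,B)$ and a depth $J\ge1$ with $\Pr[J\ge i]=2^{1-i}$. It applies a $2J$-fold split by $h$ to every current leaf.

We condition on the depths summing to at most $4K'$. This event has probability at least $1/2$, because $\mathbb EJ=2$. The tree then has $O(\sqrt n)$ nodes. Store each object once, in leaf order.

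**Query.** Put $\gamma=p_1-p_2$, and let $i_0$ be the least integer with $4^{-i_0}\le\gamma/8$. For an object and a stage, let $T$ be the least $i$ such that its cell after the $2i$-fold split is not cut. For this definition, imagine the splitting continued beyond depth $2J$. The *penalty* is

$$M=\begin{cases}2^{T-1}&\text{if }T\le\min(J,i_0)\text{ and that cell is labeled out},\\0&\text{otherwise.}\end{cases}$$

An object is a *candidate* if its penalties sum to at most $(1-p_1+\gamma/4)K'$. Penalties are constant on each leaf, so one traversal of the tree finds all candidate leaves.

## 5. THEORETICAL ANALYSIS

We first show that the exact schemes are correct and make few corrections. We then set their parameters and bound their cost. Finally, we analyze the gap scheme and prove the two limits.

### 5.1 Exactness

LEMMA 3. *Equation 2 gives the whole histogram with probability at least $1-n^{-4}$. Equation 3 always gives it.*

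PROOF. The first sum in Equation 2 equals $\sum_{o\in D}P_l(z(o))$, and $P_l$ is correct on regular objects. It thus suffices that $F$ contain every irregular object.

Fix the halving. An object satisfies one demand of a positive probe with probability $(1+2Y_t/m_t)/2$. It therefore satisfies the probe with probability

$$2^{-W_t}(1+2Y_t/m_t)^{W_t}.\tag{4}$$

If $Y_t>W_t$, this is at least $((1+g_t)/2)^{W_t}$, so all $\pi_t$ probes miss the object with probability at most $n^{-5}$. Negative probes handle $Y_t<-W_t$. A union bound over the objects proves the first claim.

For the second claim, observe that

$$\binom{\#Col(o)}i=\sum_{|\mu|=i}\ \prod_{i'\in\mu}z_{i'}(o).$$

The double sum in Equation 3 therefore equals $\sum_{o\in D}P_{v(o),l}(\#Col(o))$. The number of collisions of $o$ in block $t$ lies in $[a_t,a_t+u_t]$. If $o$ is not flagged, this number is within $4\varepsilon K$ of $a_1$ for every $t$. Then $|\#Col(o)-sa_1|\le4\varepsilon m=\xi m/2$, and the polynomial is correct on $o$. □

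### 5.2 Bound on the Number of Corrections

LEMMA 4. *The probes of Algorithm 1 list $\tilde O(ne^{-\Delta/3})$ objects in expectation, counted with repetition.*

PROOF. Fix an object and a round, and write $g=g_t$ and $W=W_t$. Given $I_t$, the variable $Y_t$ is a sum of $m_t/2$ independent symmetric variables in $[-1,1]$. Hence

$$\mathbb E(1+2Y_t/m_t)^W\le\mathbb Ee^{gY_t}\le e^{g^2m_t/4}=e^{gW/2}.$$

Since $0\le g\le1$, we have $1+g\ge2^g$ and $\pi_t\le6(2/(1+g))^W\ln n$. By Equation 4, the expected number of positive probes that the object satisfies is at most

$$6\ln n\cdot e^{-(\ln2-1/2)gW}\le6\ln n\cdot e^{-\Delta/3}.$$

The last step uses $gW=2W^2/m_t\ge2\Delta$. Negative probes are symmetric. Sum over the objects and the constant number of rounds. □

LEMMA 5. *For a fixed query, the scheme of Section 4.2 flags at most $3sn2^{-\varepsilon^2K}$ objects in expectation.*

PROOF. Put $g=\lceil\varepsilon K\rceil$. By Proposition 1, the number of objects with $u_t\ge\varepsilon K$ in a given tree is at most

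$$\binom Kg2^{-jg}n\le\left(\frac{e2^{-j}}\varepsilon\right)^gn\le2^{-\varepsilon K}n.$$

Each block is a uniform sample of $K$ positions. The number of collisions of a given object in a given block thus differs from $\#Col/s$ by more than $\varepsilon K$ with probability at most $2e^{-2\varepsilon^2K}$.

If neither event occurs in any block, every $a_t$ lies in $[\#Col/s-2\varepsilon K,\ \#Col/s+\varepsilon K]$, and the object is not flagged. Summing the two bounds over the blocks proves the lemma. □

### 5.3 Parameter Settings

Let $C\ge2$ and $0<\eta\le1$, with $\eta=1$ for the linear-space scheme. Write $\mathrm{ent}$ for the binary entropy. Define $L$ and $\xi<1/2$ by

$$L=\left\lfloor\frac{\eta\log n}{100\kappa}\right\rfloor,\qquad\mathrm{ent}(\xi)=\frac\eta{400\kappa C}.$$

Then

$$\xi=\Theta\left(\frac\eta{\kappa C\log(\kappa C/\eta)}\right).$$

For Section 4.1, pad $m$ to the power of two in $[C\log n,2C\log n)$. For Section 4.2, put $K=\lfloor(\log n)/(8\kappa j)\rfloor$ and pad $m$ to the next multiple of $K$. Then $s=O(1)$, and each block tree has at most $n^{1/8}$ leaves.

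In both cases $m\le2C\log n$, so

$$\xi m\le\mathrm{ent}(\xi)m\le L,\qquad|\mathcal M|\le2^{\mathrm{ent}(\xi)m}\le2^L.$$

Lemma 2 therefore applies. Note also that $2^{35\kappa L}\le n^{0.35}$.

### 5.4 Time and Space Complexity

THEOREM 1. *Fix a $2^\kappa$-splittable bucket class, $C\ge2$ and $0<\eta\le1$. Consider $n$ objects with $m\le C\log n$ keys each. With either index below, the collision histogram of a query can be computed in expected time $O(n^{1-\delta})$. For any $k$, one can then find $k$ objects with the largest collision numbers in $O(k\sqrt n\log n)$ further time.*

*(a) A deterministic index of $O(n^{1+\eta})$ words has*
$$\delta=\Omega\left(\frac{\eta^2}{\kappa^2C\log^2(\kappa C/\eta)}\right).$$
*Its query algorithm is randomized and is correct with probability at least $1-1/n$.*

*(b) A randomized index of $O(n)$ words besides the keys has*
$$\delta=\Omega\left(\frac1{\kappa^3C^2\log^3(\kappa C)}\right).$$
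*Its answers are always correct. The time bound holds for each query chosen independently of the index.*

*Both indexes are built in expected polynomial time, of degree independent of $C$.*

PROOF. We first treat the histogram.

(a) The index takes $O(n^{0.35}+2^{3L}n)=O(n^{1+\eta})$ words. The interpolation grid has polylogarithmic size because $r=O(1)$. Lagrange basis polynomials on consecutive integers are integer-valued. Each value $P_l(z)$ is thus an integer of polylogarithmic length, computable in $\tilde O(1)$ time. Möbius inversion gives

$$\alpha_{l,\mu}=\sum_{\nu\subseteq\mu}(-1)^{|\mu\setminus\nu|}P_l(\mathbf 1_\nu),$$

so all coefficients take $\tilde O(2^{2L})$ time.

There are $\tilde O(2^L)$ conjunctions, including the probes. By Lemmas 2 and 4, the expected time is

$$\tilde O\big(n^{0.35}+2^{-13L}n+e^{-\Delta/3}n\big).$$

Since $\Delta\ge\xi^2C(\log n)/100$, we may take $\delta=\xi^2C/400$.

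(b) The $s$ orderings take $O(n)$ words. The trees and directories take $O(\sqrt n)$ words, and Lemma 2(b) adds $o(n)$. The interpolation coefficients are again integers of polylogarithmic length. By Lemmas 2 and 5, the expected time is

$$\tilde O\big(\sqrt n+2^{-L}n+2^{-\varepsilon^2K}n\big).$$

We may take $\delta=\varepsilon^2/(16\kappa j)$. In both parts, correctness follows from Lemma 3.

To find objects as well, divide $D$ into parts of size between $\sqrt n$ and $2\sqrt n$. Index each part separately, with $2C$ in place of $C$. Computing all their histograms changes $\delta$ only by an absolute constant factor. In (a), the total error probability is at most $\sqrt n\cdot n^{-2}\le1/n$. The histograms identify at most $k$ parts that together contain the required objects, and we scan those parts. □

### 5.5 Bound for Counting with a Gap

THEOREM 2. *For a query-aware family with $2^\kappa$-splittable buckets, the scheme of Section 4.3 stores each object once, together with $O(\sqrt n)$ words and $O(\log n)$ hash functions. Fix a query $q$ and thresholds $0\le p_2<p_1\le1$ independently of the index. Put $\gamma=p_1-p_2$ and $N=|\{o:p(o,q)>p_2\}|$. After computing $O(\log n)$ buckets, the scheme finds the candidate leaves in $O(\sqrt n)$ time. Moreover:*

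*(a) each object with $p(o,q)\ge p_1$ is a candidate with probability $1-O(n^{-\gamma^3/(1024\kappa)})$;*

*(b) the expected number of candidates is $O(N+n^{1-\gamma^2/(512\kappa)})$.*

PROOF. The space and traversal bounds were shown in Section 4.3. We analyze independent depths, since the conditioning at most doubles failure probabilities and expected counts.

Given the earlier stages and the current pair $(h,B)$, the variable $T$ does not depend on $J$. Therefore

$$\mathbb E_JM=\mathbf 1[T\le i_0,\ h(o)\notin B(q)],\qquad\mathbb E_JM^2\le2^{T-1}\mathbf 1[T\le i_0].\tag{5}$$

(a) Each penalty lies in $[0,\sqrt{8/\gamma}]$ and has conditional mean at most $1-p_1$. By Hoeffding's inequality, their sum exceeds the threshold with probability at most $\exp(-\gamma^3K'/64)$.

(b) Call an object *far* if $p(o,q)\le p_2$. Call a node at the start of a stage *crowded* if fewer than half of its objects are far. The topmost crowded nodes are disjoint, so they contain at most $N$ far objects in total.

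Consider an uncrowded node $S$ whose far objects form the set $A$, so that $|S|\le2|A|$. At most $4^{-i}|S|$ of its objects have $T>i$. Equation 5 gives

$$\sum_{o\in A}\mathbb EM\ge(1-p_2-\gamma/4)|A|,\qquad\sum_{o\in A}\mathbb EM^2\le\sum_{i\ge1}2^{i-1}4^{1-i}|S|\le4|A|.$$

Take $\lambda=\gamma/8$ and use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. We obtain

$$\sum_{o\in A}\mathbb Ee^{-\lambda M}\le|A|\exp\big(-\lambda(1-p_1+\gamma/2)\big).\tag{6}$$

Let $Z_t$ be the sum of $\exp(-\lambda\cdot\text{total penalty})$ after $t$ stages, taken over the far objects whose nodes were uncrowded at the start of all those stages. Earlier penalties are constant on each node. Applying Equation 6 node by node thus yields

$$\mathbb EZ_{K'}\le n\exp\big(-\lambda(1-p_1+\gamma/2)K'\big).$$

A candidate counted in $Z_{K'}$ contributes at least $\exp(-\lambda(1-p_1+\gamma/4)K')$. The expected number of such candidates is at most $n\exp(-\gamma^2K'/32)$. There are at most $2N$ other candidates. □

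COROLLARY 1. *Suppose that queries carry a radius $R>0$, and that the collision probability is at least $p_1$ at distance at most $R$ and at most $p_2$ at distance at least $cR$, for constants $p_1>p_2$. Then the same index finds a $c$-ANN with probability $1-o(1)$, using $O(n^{1-\gamma^2/(512\kappa)})$ distance computations in expectation.*

PROOF. Sample $\lceil\sqrt n\rceil$ objects, and let $R_0$ be their least distance to the query. If $R_0=0$, we are done. In expectation, at most $\sqrt n$ objects are strictly closer than $R_0$. Query with radius $R_0/c$, so that $\mathbb EN\le\sqrt n$, and return the best candidate or sampled object. If the NN is within $R_0/c$, it is a candidate with probability $1-o(1)$. Otherwise the best sampled object is a $c$-ANN. □

### 5.6 Limits

The Orthogonal Vectors conjecture states that for every $\beta>0$ there is a $C$ such that no randomized $O(n^{2-\beta})$-time algorithm detects an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{C\log n}$. It follows from the randomized Strong Exponential Time Hypothesis [24]. The following reduction is standard.

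PROPOSITION 2. *Under this conjecture, there are no constants $a\ge1$ and $\delta>0$ such that, for every $C$, collision histograms for $C\log n$ intervals can be computed with preprocessing time $O(n^a)$ and query time $O(n^{1-\delta})$.*

PROOF. Use the bits of the first set as keys. A vector of the second set selects the bucket $[0,0]$ where it has a one and $[0,1]$ elsewhere. It is orthogonal to some object exactly when $H_m>0$. Index the first set in groups of size $n^{1/(2a)}$, and query each group with each vector, amplifying the success probability if necessary. The total time is $\tilde O(n^{3/2}+n^{2-\delta/(2a)})$ for every $C$. □

A *list-of-points* structure [8] fixes subsets of the object space independently of the data and stores the objects lying in each. A query scans a collection of these lists that depends only on the query.

PROPOSITION 3. *For every $\kappa\ge1$ and every $\gamma>0$ below an absolute constant, some near neighbor problem has a family with $2^\kappa$-splittable buckets and gap at least $\gamma$, while every list-of-points structure of size $n^{1+o(1)}$ for it has query exponent at least $1-O(\gamma^2/\kappa)$.*

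PROOF. Take uniform binary data in dimension $\lceil\log^2n\rceil$. Let each query bit independently agree with one chosen object with probability $(1+\alpha)/2$. Andoni et al. [8] prove that a list-of-points structure of size $n^{1+o(1)}$, succeeding with probability $2/3$ on this instance, has query exponent at least $1-\alpha^2$.

Let $k$ be the largest odd integer at most $\kappa$. The key consists of $k$ independently sampled bits, and the bucket contains the keys that agree with the query on a majority of them. With high probability, all objects but the chosen one have collision probability $1/2+o(1)$.

As a function of the agreement rate $x$, the collision probability has derivative

$$k\binom{k-1}{(k-1)/2}\big(x(1-x)\big)^{(k-1)/2}.$$

This is $\Omega(\sqrt k)$ when $|2x-1|\le1/\sqrt k$. Hence some $\alpha=O(\gamma/\sqrt k)$ gives gap $\gamma$. □

For this family, splitting by key value is independent of the data. The scheme of Theorem 2 is then itself a list-of-points structure.

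## 6. APPLICATIONS

### 6.1 QALSH

For fixed $c>1$, the parameter setting of [14] has $m=O(\log n)$. A round needs 100 objects with at least $l$ collisions, or all such objects if there are fewer. Theorem 1(b) supplies them in expected time $O(d\log n+n^{1-\delta})$, where $\delta>0$ depends only on $c$. The hash functions, collision threshold and quality guarantee are unchanged, and the index still has $O(n\log n)$ words. It serves every round, because a change of radius affects only the buckets.

### 6.2 Exact Search in Logarithmic Dimension

COROLLARY 2. *Fix $C$, $U$ and $V$, and let $d\le C\log n$. With $O(n)$ words besides the data, each of the following queries can be answered exactly in expected time $O(n^{1-\delta})$ for a constant $\delta>0$.*

*(a) For points in $\mathbb R^d$, given one interval per coordinate and an integer $l$, count the points that satisfy at least $l$ of the interval conditions.*

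*(b) For points in $[U]^d$, given tables $\phi_i:[U]\to\{0,\dots,V\}$, find a point minimizing $\sum_i\phi_i(o_i)$.*

PROOF. Part (a) is Theorem 1(b) for intervals. For (b), use $V$ copies of coordinate $i$, with buckets $\{x:\phi_i(x)<v\}$ for $v=1,\dots,V$. The collision number is then $Vd-\sum_i\phi_i(o_i)$. □

Part (b) includes exact Hamming, Manhattan and Euclidean NN search, and maximum inner product search, over a bounded integer grid. For these problems, Theorem 1(a) gives $\delta=\Omega(1/(C\log^2C))$ in space $O(n^{1+\eta})$, with $U$, $V$ and $\eta$ fixed.

### 6.3 Geometric Objects in Any Dimension

COROLLARY 3. *Fix $k$ and $c>1$. Let objects and queries be $k$-tuples of points in $\mathbb R^d$. Let the distance be the minimum distance between their affine or convex hulls, the Hausdorff distance between their convex hulls, or the Fréchet distance between their polygonal curves. In $O(nd)$ space, a $c$-ANN can be found with probability $1-o(1)$ using $O(d\log n+\sqrt n)$ time and an expected $O(n^{1-\delta})$ distance computations. The constant $\delta>0$ does not depend on $d$.*

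PROOF. Each distance is obtained by taking infima and suprema of lengths $\|x-y\|$, where $x$ and $y$ are affine combinations of the two tuples. These differences lie in a subspace of dimension less than $2k$.

Choose $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)<c$. With probability at least $3/4$, a scaled Gaussian matrix $A$ with $O(k/\theta^2)$ rows preserves all lengths in this subspace within a factor $1\pm\theta$ [25]. It then preserves the distance within the same factor.

Use the key $Ao$ and the bucket $\{y:\mathrm{dist}(y,Aq)\le(1+\theta)R\}$. The bucket is semi-algebraic of constant complexity, by quantifier elimination and, for Fréchet distance, the decision procedure of [5]. Apply Lemma 1 and Corollary 1 with $p_1=3/4$ and $p_2=1/4$. □

Query-aware buckets are essential here. The point $(c^i,0)$ is at distance $c^{i-j}$ from the line through the origin at angle $\arcsin c^{-j}$. This distance is at most 1 when $i\le j$ and at least $c$ otherwise. The argument of Ahle et al. [1] uses only this triangular pattern. On $N$ such points and lines, it limits the gap of any family whose collisions are equalities of hash values to $O(1/\log N)$.

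## 7. RELATED WORK

Aggregation over sorted random projections appears in MEDRANK [10]. C2LSH [12] selects candidates by collision counting, and QALSH [14] combines this with buckets centered at the query. SRS [22] and DB-LSH [23] search multidimensional projections around the query. The quality analyses of these schemes control how many candidates must be verified. Our concern is the worst-case cost of retrieving them.

In dimension $C\log n$, Chan [9] solved orthogonal range searching with space $O(n^{1+\eta})$ and query time $n^{1-1/O(C\log C)}$. His exponent for that case is slightly better than that of Theorem 1(a). Andoni, Jiang and Weinstein [7] gave a structure for partial match with space close to linear. Both problems require all coordinate conditions to hold. Arbitrary Hamming thresholds were treated for batches of queries by Alman and Williams [3], and with a better exponent by Alman, Chan and Williams [2]. Those algorithms use fast matrix multiplication across the batch.

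Several of our ingredients come from earlier work. Repeated sampling with interpolation on windows is the probabilistic polynomial construction of [3], and related interpolation underlies the low-rank-plus-sparse decompositions of [4]. Correcting an aggregate by listed exceptions appears in Larsen and Williams [16]. Our probes and block trees find the exceptions for a query not known in advance, which removes the need for a batch. Multi-level partition trees are classical [18]. McCauley [19] used function inversion to reduce the space of LSH. The random depth in Section 4.3 is a randomized multilevel estimator in the sense of Rhee and Glynn [21].

Special cases of Corollary 3 have been studied separately. Magen [17] used projections that preserve distances to flats. Andoni et al. [6] treated line queries among points, and Mulzer et al. [20] treated flat queries with near-linear space. We do not improve their exponents for those cases.

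## 8. CONCLUSIONS

For $O(\log n)$ hash functions and splittable buckets, collision counting can be done exactly in sublinear expected time, with a linear number of words besides the keys. This removes the scan from QALSH and gives sublinear exact NN search over bounded alphabets in logarithmic dimension. When only a gap $\gamma$ matters, the best general saving in the exponent for near-linear list-of-points structures is $\Theta(\gamma^2/\kappa)$.

Our constants are too small to suggest a practical speedup. We do not know the best dependence of $\delta$ on $C$, or whether linear space allows the exponent of Theorem 1(a).

## 9. REFERENCES

[1] T. D. Ahle, R. Pagh, I. Razenshteyn, and F. Silvestri. On the complexity of inner product similarity join. In *PODS*, 2016.

[2] J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

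[3] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[4] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[5] H. Alt and M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.*, 5, 1995.

[6] A. Andoni, P. Indyk, R. Krauthgamer, and H. L. Nguyen. Approximate line nearest neighbor in high dimensions. In *SODA*, 2009.

[7] A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. In *STOC*, 2025.

[8] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[9] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

[10] R. Fagin, R. Kumar, and D. Sivakumar. Efficient similarity search and classification via rank aggregation. In *SIGMOD*, 2003.

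[11] A. Fiat and M. Naor. Rigorous time/space trade-offs for inverting functions. *SIAM J. Comput.*, 29(3), 1999.

[12] J. Gan, J. Feng, Q. Fang, and W. Ng. Locality-sensitive hashing scheme based on dynamic collision counting. In *SIGMOD*, 2012.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.

[14] Q. Huang, J. Feng, Y. Zhang, Q. Fang, and W. Ng. Query-aware locality-sensitive hashing for approximate nearest neighbor search. *PVLDB*, 9(1), 2015.

[15] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[16] K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA*, 2017.

[17] A. Magen. Dimensionality reductions that preserve volumes and distance to affine spaces, and their algorithmic applications. In *RANDOM*, 2002.

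[18] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[19] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. In *ESA*, 2024.

[20] W. Mulzer, H. L. Nguyen, P. Seiferth, and Y. Stein. Approximate k-flat nearest neighbor search. In *STOC*, 2015.

[21] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[22] Y. Sun, W. Wang, J. Qin, Y. Zhang, and X. Lin. SRS: solving c-approximate nearest neighbor queries in high dimensional Euclidean space with a tiny index. *PVLDB*, 8(1), 2014.

[23] Y. Tian, X. Zhao, and X. Zhou. DB-LSH: locality-sensitive hashing with query-based dynamic bucketing. In *ICDE*, 2022.

[24] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[25] D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 10(1–2), 2014.

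[26] A. C. Yao and F. F. Yao. A general approach to d-dimensional geometric queries. In *STOC*, 1985.

## APPENDIX

## A. PROOF OF LEMMA 2(b)

PROOF. Keep the trees and the sizes of their leaves, but discard the leaf sets. Fix $\mu$ and the shape of a list leaf. Let $f(o)$ be the leaf of that shape containing $o$. We can compute $f(o)$ in $\tilde O(1)$ time by finding the group of $o$ and following the stored splits.

Give each leaf $y$ of size $n_y$ a range of $2n_y$ consecutive slots in $[2n]$. Fix a prime $P>2n$, and let $\varphi$ be a uniformly random nonconstant affine map modulo $P$. Define $f_\varphi(o)$ to be the slot with offset $\varphi(o)\bmod2n_y$ in the range of $y=f(o)$.

Two objects of the same leaf share a slot with probability at most $1/(2n_y)$. Each object is thus alone in its slot with probability at least $1/2$. Draw $\lceil2\log n\rceil$ independent maps $\varphi$. With probability at least $1-1/n$, every object is alone under one of them. Check this, and redraw if it fails.

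Extend each $f_\varphi$ to a map of $[2n+1]$ into itself by sending all unused arguments to $2n+1$. Build its inversion structure with $t=2^{4L}\le n^{0.04}$. Check that structure on every point of the image, and rebuild it if it fails. The expected preprocessing time is polynomial.

To list a leaf $y$, try to invert each of its slots under each $f_\varphi$, stopping at the time bound. Verify the results and remove duplicates. Every object of $y$ is found, since it is the unique preimage of some slot. The time is $\tilde O(2^{12L}n_y)$.

There are at most $2^{3L}$ choices of $\mu$ and shape. The inversion structures therefore occupy $\tilde O(2^{3L}n/t)=\tilde O(2^{-L}n)$ words. A conjunction visits list leaves holding at most $2^{-14L}n$ objects, so listing them takes $\tilde O(2^{-2L}n)$ time. □
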